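# The Price of Removing Label Smoothing from Rank-Based Losses for Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

When consulting an expert has a fixed cost $c\in(0,1)$, the standard surrogate for learning to defer smooths each label over all $K$ classes. A noiseless label can then receive fitted probability of order $1/K$. Liu et al. (2024) remove this flattening by giving the smoothing weight only to the model's current top class. We determine how far this idea can go. We consider all losses that sum a symmetric base loss, such as cross-entropy, with nonnegative weights determined by the current ranking, subject to continuity and symmetry among classes. Suppose every local minimizer of the conditional risk must have deferral regret at most a small $\delta$. We prove that the best possible fitted probability of a noiseless label is then $\Theta(1/K+\delta/\ln(1/\delta))$. When the second term dominates, our bounds differ asymptotically by the factor $3/e$. In particular, the original smoothed loss is asymptotically optimal among losses in this family with no bad local minima. The optimal order is attained by a new consistent loss, whose weight on the true label grows exponentially with that label's rank before levelling off. For submodular weights, which include those of Liu et al., the optimal order is only $1/K+\delta^2$.

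## 1 Introduction

A learning-to-defer (L2D) system either predicts a label or pays to consult an expert. A common way to train it treats deferral as an extra class and minimizes a weighted classification loss (Mozannar and Sontag, 2020; Charusaie et al., 2022). Narasimhan et al. (2022) observed that a positive consultation cost introduces label smoothing into this reduction and causes underfitting.

Liu et al. (2024) quantified the effect: probability margins shrink at the rate $1/K$. Their remedy replaces the sum of the base losses over all classes by the smallest one. The resulting loss is consistent, and its margins do not decay with $K$. Liu et al. (2026) developed a related selection rule for several experts. Montreuil et al. (2026) showed that this rule pushes down correct experts that are not selected, and described a resulting lock-in effect. They proposed separate outputs for classes and experts.

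Consistency concerns only global minimizers, and a loss that rewards the current top class can keep a wrong class on top. The works above study particular losses and their base-loss variants. They leave open whether a better use of the ranking, through several top classes, order statistics, or nested minima and maxima, avoids both difficulties.

*Can a loss use the model's ranking to remove the flattening without creating bad local minima?* We show that it cannot, and we find the order of the best compromise. Our results concern one expert, a fixed cost $c\in(0,1)$, symmetric convex strictly proper base losses, and the conditional risk at one input.

- We prove a limit for every rank-based loss (Definition 1). If all local minimizers have regret at most $\delta$, then as $\delta\to0$ and $K\to\infty$, a noiseless label that the expert misses is fitted with probability at most
$$(1+o(1))\frac{1+c}{c}\left(\frac1K+\frac{3\delta}{\ln(1/\delta)}\right).$$
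- We construct a consistent loss that attains the larger of these two terms, with $e$ in place of $3$.
- We show that for submodular weights the optimal order is $1/K+\delta^2$. Adding further minimum terms to the loss of Liu et al. therefore cannot reach the optimal trade-off.

Prediction-dependent targets also appear in ordinary classification (Reed et al., 2015; Liang et al., 2022; Zhou et al., 2025). Our proofs use three classical tools: the Lovász extension (Lovász, 1983), concave majorants from isotonic regression (Barlow and Brunk, 1972), and decomposition by density (Fujishige, 1980). To our knowledge, the trade-offs and the loss attaining the optimal order are new.

## 2 Preliminaries

We first recall the existing losses, and then define the family and the two quantities that we study.

### 2.1 Problem Formulation and Existing Losses

**Problem Setup:** Fix an input. Let $P$ be the conditional law of the label and the expert's answer, $(Y,M)\in[K]^2$, with $K\ge2$. Write $p_j=P(Y=j)$ and $a=P(M=Y)$. The actions are $V=[K]\cup\{\perp\}$. Class $j$ has reward $p_j$, and deferral has reward $a-c$. The *regret* of an action is the largest reward minus its own.

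A model outputs a probability vector $q$ on $V$ and takes an action with the largest coordinate. The regret of $q$ is the largest regret among such actions, since an arbitrarily small perturbation can select any of them. Constants in asymptotic notation may depend on $c$.

The base loss $\Psi(q,i)\in[0,\infty]$ is continuous and convex in $q$, finite when $q_i>0$, and invariant under simultaneous permutations of $q$ and $i$. It is also strictly proper: $\sum_iq'_i\Psi(q,i)$ is uniquely minimized at $q=q'$. Cross-entropy and the Brier loss are examples. We set $0\cdot\infty=0$.

**Existing Losses:** The smoothed loss, as written in equation (4) of Liu et al. (2024), is
$$\Psi(q,y)+c\,\mathbb I(m\ne y)\sum_{j\in[K]}\Psi(q,j)+(1-c)\mathbb I(m=y)\Psi(q,\perp).\tag{1}$$
Their label-smoothing-free loss is
$$\Psi(q,y)+c\,\mathbb I(m\ne y)\min_{j\in[K]}\Psi(q,j)+(1-c)\mathbb I(m=y)\Psi(q,\perp).\tag{2}$$

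### 2.2 Flattening and Traps in Rank-Based Losses

**Definition 1 (Rank-based loss).** For each $(y,m)$, let $F_{y,m}:2^V\to\mathbb R_+$ be nondecreasing, with $F_{y,m}(\emptyset)=0<F_{y,m}(V)$. Assume this family is invariant under relabeling the classes. Let $\sigma$ sort $q$ in decreasing order, and put $S_k=\{\sigma_1,\dots,\sigma_k\}$. The associated loss is
$$\ell(q,y,m)=\sum_{k=1}^{K+1}\big(F_{y,m}(S_k)-F_{y,m}(S_{k-1})\big)\Psi(q,\sigma_k).\tag{3}$$
It is *min-type* if every $F_{y,m}$ is submodular.

The family contains all class-symmetric nonnegative combinations of nested minima and maxima of the values $\Psi(q,i)$, provided the total weight is positive. Combinations of minima alone, including (1) and (2), are min-type.

For cross-entropy, the set-function form is forced by continuity. Suppose the weights depend only on $(y,m)$ and the ranking. Where two adjacent coordinates tie, the distinct functions $\log q_i$ are linearly independent. Continuity therefore allows an exchange of these two ranks only to move weight between them. So the total weight of the top $k$ actions depends only on their set.

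Let $R_P(q)=\mathbb E_P\,\ell(q,Y,M)$. Minimizers are taken on the closed simplex and must have finite risk. A loss is *consistent* if all global minimizers have zero regret for all $P$.

**Definition 2.** The *trap depth* $\operatorname{dep}(\ell)$ is the supremum of the regret over all $P$ and all local minimizers of $R_P$. The *confidence* $\gamma(\ell)$ is the largest value of $q_1$ at a global minimizer when $Y=1$ surely and $M$ is uniform on the other classes.

Confidence bounds the fitted margin of a label whose true margin is $1$. A small confidence therefore implies the flattening identified by Liu et al.

Put $F_P=\mathbb E_PF_{Y,M}$. Call $S$ a *top set* of $q$ if $q_i\ge q_j$ for all $i\in S$ and $j\notin S$. Call it a *level set* if these inequalities are strict. Appendix A proves the following.

**Lemma 1.** Let $u=F_P(V)q$. Then $q$ is a local minimizer of $R_P$ if and only if $F_P(S)\le\sum_{i\in S}u_i$ for every top set, with equality for every level set. Every local minimizer is strict.

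For (1), the only local minimizer has $u_j=p_j+c(1-a)$ and $u_\perp=(1-c)a$. Its trap depth is $0$, and its confidence is $(1+c)/(1+cK)$.

For (2), the confidence is $1$. However, take $a=0$, $p_1+p_2=1$ and $0<p_2-p_1<c$. Then $u=(p_1+c,p_2,0,\dots,0)$ satisfies Lemma 1 and predicts the wrong class. Thus the trap depth of (2) is at least $c$.

## 3 Graded Label Smoothing

We now build losses between these two extremes.

The trap in (2) arises because the smoothing weight drops from $c$ to $0$ between adjacent ranks. One remedy is to lower it gradually. A second is to help a poorly ranked true label by moving weight to it from the classes above it. The following family allows both.

**Definition 3 (Graded smoothing).** Let $b_1,\dots,b_K$ and $E(0),\dots,E(K)$ satisfy
$$b_1=c,\qquad E(0)=E(1)=1,\qquad 0\le E(j)-E(j-1)\le b_j\le c.$$
Sort the $K$ classes by decreasing $q$ as $\sigma_1,\dots,\sigma_K$, and let $y$ have rank $\rho$. Define
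$$\ell(q,y,m)=\sum_{j=1}^Kw_j\Psi(q,\sigma_j)+\mathbb I(m=y)\Psi(q,\perp),\qquad
w_j=\begin{cases}b_j-E(j)+E(j-1),&j<\rho,\\ b_j+E(j-1),&j=\rho,\\ b_j,&j>\rho.\end{cases}$$

This loss is rank-based. With $j=|S\cap[K]|$, its set function is
$$F_{y,m}(S)=1+\sum_{i\le j}b_i-E(j)\,\mathbb I(y\notin S)+\mathbb I(m=y,\ \perp\in S).\tag{4}$$
Its weights require one sort to compute. For $0<\delta<c$, we use two instances.

**Ramp Loss:** Take $E\equiv1$ and $b_j=c\,(1-(j-1)/n)_+$, where $n=\lceil2c/\delta^2\rceil$. This loss is min-type because $b_j$ is nonincreasing.

**Exponential Loss:** Let $\lambda>0$ solve $\lambda e^\lambda=e\delta$. Define a continuous function by
$$\bar E(t)=1\quad(t\le1),\qquad \bar E'(t)=\min\{c,\tfrac\lambda4e^{\lambda(t-1)}\}\quad(t>1).$$
Let $n$ be the least integer with $\bar E(n)\ge c/\delta$. Take $b_j=c\,\mathbb I(j\le n)$ and $E(j)=\bar E(\min\{j,n\})$. The slope of $\bar E$ reaches $c$ at $t=1+\lambda^{-1}\ln(4c/\lambda)$, so
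$$n\le2+\frac{\ln(4c/\lambda)}\lambda+\frac1\delta=(1+o(1))\frac{\ln(1/\delta)}{e\delta}\qquad(\delta\to0).\tag{5}$$

## 4 Theoretical Results: Limits and Matching Losses

We first bound all rank-based losses, then match the bound, and finally treat min-type losses. Below, $o(1)$ tends to zero as $\delta\to0$ and $K\to\infty$ at any relative rate, uniformly over the loss. We read $\delta/\ln(1/\delta)$ as $0$ at $\delta=0$.

### 4.1 The Trade-off for Rank-Based Losses

**Theorem 1.** Fix $c\in(0,1)$. Every rank-based loss with $\operatorname{dep}(\ell)\le\delta$ satisfies
$$\gamma(\ell)\le(1+o(1))\,\frac{1+c}{c}\left(\frac1K+\frac{3\delta}{\ln(1/\delta)}\right).$$

**Sketch of proof:** Comparison with deferral forces the top class to receive weight even when its probability is zero. For the confidence to be large, this weight must decay along the ranking. We place probability on low-ranked classes so as to cancel the decay almost exactly. Each placement preserves a local minimum with a poor action on top, so none can add much more than $\delta$. This limits the accumulated decay to exponential growth at a rate of about $3\delta$. Roughly $\ln(1/\delta)/(3\delta)$ ranks must therefore keep almost their full weight, if that many exist. Appendices B and C give the full proof.

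Theorem 1 does not assume consistency. The matching loss is nevertheless consistent.

**Theorem 2.** For $0<\delta<c<1$ and every $K\ge2$, the exponential loss is consistent and has trap depth at most $\delta$. Its confidence is
$$\frac{1+c}{1+c\min\{n,K\}}\ge(1-o(1))\,\frac{1+c}{c}\max\left\{\frac1K,\frac{e\delta}{\ln(1/\delta)}\right\}.$$
At every global minimizer, the gap between the two largest class coordinates of $q$ is at least the corresponding gap of $p$ divided by $2+c\min\{n,K\}$.

The proof is in Appendix D. Theorem 1 also shows how far the two existing losses can be improved.

**Corollary 1.** Fix $c\in(0,1)$ and consider rank-based losses as $K\to\infty$.

1. If the trap depth is $o((\ln K)/K)$, the confidence is at most $1+o(1)$ times that of (1).
2. If the confidence stays bounded away from zero, as it does for (2), then so does the trap depth.

### 4.2 The Trade-off for Min-Type Losses

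**Theorem 3.** Fix $c\in(0,1)$ and let $0<\delta<c$. Every min-type loss with trap depth at most $\delta$ has confidence $O(1/K+\delta^2)$. The ramp loss is consistent, has trap depth at most $\delta$, and has confidence $\Omega(1/K+\delta^2)$.

The proof is in Appendix E. For a small target confidence $\gamma\gg1/K$, the least trap depth is thus $\Theta(\sqrt\gamma)$ for min-type losses and $\Theta(\gamma\ln(1/\gamma))$ for all rank-based losses.

## 5 Conclusion and Future Work

**Conclusion:** Within rank-based losses, label smoothing is what excludes bad local minima. We determined the order of this trade-off, both in general and for submodular weights, and attained it with consistent losses.

**Future Work:** The gap between the constants $e$ and $3$ remains open. Our results establish that traps exist, but not how often a given training algorithm reaches them. They also do not cover the asymmetric OvA and ASM base losses used by Liu et al. (2024), weights that depend on score magnitudes, or the separate outputs of Montreuil et al. (2026).

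## A Local Minimizers

**Proof of Lemma 1.** Apply strict properness to $q$ and its image under a transposition. This shows that $q_i>q_j$ implies $\Psi(q,i)<\Psi(q,j)$. Equal coordinates have equal losses by symmetry. Hence $\{i:\Psi(q,i)\le s\}$ is always a level set, and
$$R_P(q)=\int_0^\infty\Big[F_P(V)-F_P(\{i:\Psi(q,i)\le s\})\Big]ds.\tag{6}$$

Fix an ordering $\sigma$, and let $C_\sigma$ be the closed set of probability vectors sorted by it. Take the least concave majorant of $k\mapsto F_P(S_k)$. Its increments are nonnegative and nonincreasing. Place them in the order $\sigma$ to form $u^\sigma$, and put $q^\sigma=u^\sigma/F_P(V)$.

By (6), $R_P(q)\ge\sum_iu_i^\sigma\Psi(q,i)$ on $C_\sigma$. Equality holds at $q^\sigma$, whose level sets correspond to vertices of the majorant. By strict properness, $q^\sigma$ is the unique minimizer on $C_\sigma$.

The risk is convex on each of the finitely many sets $C_\sigma$. So $q$ is a local minimizer exactly when $q=q^\sigma$ for every $\sigma$ that sorts $q$, and it is then strict. This says that the partial sums of $u$ majorize $F_P(S_k)$ and agree with it at their vertices, which is the stated condition. □

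For $X\supsetneq S$, call $(F_P(X)-F_P(S))/|X\setminus S|$ the *density of $X$ over $S$*. Let $D_P(S)$ be the largest such density, with $D_P(V)=-\infty$. For $S\ne V$, it is continuous and convex in $P$.

Consider a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_r$, where $S_k$ has density $d_k$ over $S_{k-1}$. Call it *stable* if

- $d_1>\dots>d_r>D_P(S_r)$, and
- every $X$ with $S_{k-1}\subsetneq X\subseteq S_k$ has density at most $d_k$ over $S_{k-1}$.

The chain with $r=0$ is stable. A *greedy step* appends an inclusion-maximal set of density $D_P(S_r)$ over $S_r$.

**Lemma 2.** A greedy step preserves stability. If $\operatorname{dep}(\ell)\le\delta$, every action in the first nonempty set of a stable chain has regret at most $\delta$. The same holds for every set maximizing $F_P(S)/|S|$.

*Proof.* Suppose some set had density at least $D_P(S_r)$ over the appended set. It would also have at least that density over $S_r$, contradicting maximality. The other stability conditions are immediate.

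Continue greedily until $V$ is reached, and put $u_i=d_k$ on $S_k\setminus S_{k-1}$. This vector satisfies Lemma 1, and its largest coordinates form $S_1$. Finally, any maximizer of $F_P(S)/|S|$ lies in a maximal one, which can be chosen in the first greedy step. □

In particular, if $i$ is the only action with regret at most $\delta$, then
$$F_P(S)\le|S|\,F_P(\{i\})\quad\text{for all }S.\tag{7}$$

## B Auxiliary Lemmas for the Impossibility Results

Assume $\operatorname{dep}(\ell)\le\delta$, with $\delta$ small and $K$ large. We may assume $\delta\ge1/K$, since raising $\delta$ to $1/K$ changes the bounds in Theorems 1 and 3 by $o(1/K)$.

For a class distribution $p$, write $F_p$ and $D_p$ for the case in which $Y\sim p$ and $M$ is uniform on $[K]\setminus\{Y\}$. Let $p(S)$ be the mass of the classes in $S$. By symmetry,
$$F_p(S)=p(S)F^{\rm in}(S)+(1-p(S))F^{\rm out}(S),$$
where the coefficients depend only on $|S|$ and on whether $\perp\in S$. Write
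$$F_p(\{j\})=\beta+\alpha p_j,\qquad F_p(V)=Z.$$
At the point mass $p=e_1$, every minimizer has class $1$ alone on top. Lemma 1 gives
$$\gamma(\ell)=(\alpha+\beta)/Z.\tag{8}$$

**Lemma 3.** We have $0<\alpha\le(1+o(1))\beta/c$.

*Proof.* At $p=e_1$, Lemma 2 shows that $\{1\}$ has maximum density and $\{2\}$ does not. Thus $\alpha>0$.

Let $p^\circ$ be uniform on $\{2,\dots,K\}$, and put $\mu=(1-c)/2$. Let $P_0$ and $P_1$ have the always-wrong expert above, with class distributions $p^\circ$ and $e_1$. Let $Q$ have $M=Y\sim\mu e_1+(1-\mu)p^\circ$. Under $P_0,P_1,Q$, the reward of class $1$ minus that of $\perp$ is $c,\ 1+c,\ -\mu$, respectively.

Fix $\varepsilon\in(0,1)$, and put $x_0=(1+\varepsilon)\mu/c$ and $x_1=(1-\varepsilon)\mu/(1+c)$. Take $\delta$ small and $K$ large. Under the normalized mixture $Q+x_0P_0$, only class $1$ has regret at most $\delta$. Under the normalized mixture $Q+x_1P_1$, only $\perp$ does.

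For the linear functional $W(P)=F_P(\{1\})-F_P(\{\perp\})$, inequality (7) gives
$$W(Q)+x_0W(P_0)\ge0\ge W(Q)+x_1W(P_1).$$
Also $W(P_1)=W(P_0)+\alpha$ and $W(P_0)\le\beta$. Hence $\alpha\le(x_0/x_1-1)\beta$, and the coefficient tends to $1/c$ as $\varepsilon\to0$. □

We now rescale the loss so that $\beta=1$. Then $\alpha=O(1)$, and it remains to bound $Z$ from below.

Let $\nu_j$ be uniform on $[j]$. For $2\le t\le K+1$ and $\pi\in[0,1]$, define
$$\Phi_t(\pi)=F_{\pi e_1+(1-\pi)\nu_K}([t-1]\cup\{\perp\}).$$
This is affine in $\pi$. We need two estimates.

First, apply (7) to $\delta'e_i+(1-\delta')\nu_j$, where $i\in[j]$ and $\delta'>\delta$. Averaging over $i$ and letting $\delta'\downarrow\delta$ gives $F_{\nu_j}(S)\le|S|(1+\alpha(\delta+1/j))$. The cases $j=K$ and $j=t-1$ bound $\Phi_t(0)$ and $\Phi_t(1)$, respectively. Thus
$$F_{\nu_K}(S)\le|S|(1+2\alpha\delta),\qquad \Phi_t(\pi)\le t+2\alpha(1+\delta t).\tag{9}$$

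Second, suppose $|S|+2\le t\le K$, and every class outside $S$ has mass at least $(1-\pi)/K$ under $p$. Then
$$F_p(S)\le\Phi_t(\pi).\tag{10}$$
To see this, relabel so that $S\subset X=[t-1]\cup\{\perp\}$. Some class of $X$ lies outside $S$. Monotonicity gives $F^{\rm out}(S)\le\min\{F^{\rm in}(X),F^{\rm out}(X)\}$. It also gives $F^{\rm in}(S)\le F^{\rm in}(X)$ if $S$ contains a class. Since $p(S)\le\pi+(1-\pi)(t-1)/K$, inequality (10) follows.

Let $\emptyset=B_0\subsetneq B_1\subsetneq\dots\subsetneq V$ be a greedy chain for $\nu_K$. Let $g$ be the concave polygon with vertices $(|B_k|,F_{\nu_K}(B_k))$. Its first slope exceeds $1$. Define
$$L_\theta(t)=\theta t+\max_s\{g(s)-\theta s\},$$
and let $t_\theta$ be the largest maximizing $s$, which is a vertex. Note that $L_\theta\ge g$ and $L_\theta(t)\ge\theta t$.

The next lemma is the main step. It constructs stable chains that follow the line $L_\theta$ while adding little probability at each step.

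**Lemma 4.** Let $T$ be an integer with $Z<T\le K-2$, and suppose
$$\bar\delta:=\frac{K\delta+1}{K-T}<\frac12.$$
For each $\theta\in(Z/T,1]$, we have $t_\theta\le T$, and there is a function $J:[0,\frac12]\to\{t_\theta,\dots,T\}$ such that:

- (a) $J(\pi')\ge J(\pi)+\lfloor(\pi'-\pi)/\bar\delta\rfloor$ whenever $\pi'\ge\pi$;
- (b) $\Phi_{J(\pi)+2}(\pi)\ge L_\theta(J(\pi))-1$;
- (c) $\Phi_t(\pi)\ge L_\theta(t)$ implies $t\le J(\pi)+1$.

*Proof.* Choose $\eta>0$ with $\eta(K+1)\le\min\{1,\theta T-Z\}$. A *state* consists of a distribution $p$ and a stable chain for $p$ whose first nonempty set is $B_1$. Its last set $S$ and last density $d$ must satisfy
$$d>\theta-\eta,\qquad D_p(S)<\theta,\qquad L_\theta(|S|)-\eta|S|\le F_p(S)\le L_\theta(|S|).\tag{11}$$
Classes in $B_1$ must have mass $1/K$. Classes outside $S$ must have a common mass $(1-z)/K$. We call the real number $z$ the *parameter* of the state.

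Condition (11) gives $\theta|S|\le Z+\eta(K+1)$, so $|S|\le T$. The greedy chain for $\nu_K$, stopped at size $t_\theta$, is a state with parameter $0$.

*Extending a state.* Suppose $z\le1/2$. There are $k\ge K-T$ classes outside $S$. Choose one of them, $i$. For $x\in[z,z+\bar\delta]$, define a distribution $p^x$ as follows. It agrees with $p$ on $S$, gives $i$ the mass
$$\frac{1-x}{K}+\frac{(x-z)k}{K},$$
and gives every other class outside $S$ the mass $(1-x)/K$. The values of $F$ on subsets of $S$ do not change.

At $x=z+\bar\delta$, class $i$ has mass greater than $\delta+1/K$. Every action in $B_1$ then has regret greater than $\delta$. By Lemma 2 the chain is no longer stable, so $D_{p^x}(S)\ge d$.

Choose $d'$ with
$$\max\{D_p(S),\theta-\eta\}<d'<\min\{d,\theta\}.$$
By continuity, some $x\in(z,z+\bar\delta)$ satisfies $D_{p^x}(S)=d'$. Call this $x$ the *trial value* of the state.

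The chain is stable for $p^x$. A greedy step appends a set $S'$ of density $d'$ and preserves (11). Now average $p^x$ over permutations of the classes outside $S'$. This leaves $F$ unchanged on subsets of $S'$. By symmetry and convexity, it does not increase $D(S')$. We obtain a new state, whose parameter is at most $x$.

*Defining $J$.* Repeat until a trial value exceeds $1/2$. This must occur, because the sizes strictly increase and never exceed $T$. For $\pi\in[0,1/2]$, take the first state whose trial value exceeds $\pi$, and let $J(\pi)$ be the size of its last set $S$. Its parameter is at most $\pi$.

Its trial value is below $\pi+\bar\delta$, and successive trial values increase by less than $\bar\delta$. This proves (a). Property (b) follows from (10) and (11).

For (c), let $t\ge|S|+2$, and choose $X\supseteq S\cup\{i,\perp\}$ of size $t$. Since $\pi$ lies between the parameter and the trial value, convexity gives $D_{p^\pi}(S)\le d'<\theta$. Every class outside $X$ has mass $(1-\pi)/K$ under $p^\pi$. Therefore
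$$\Phi_t(\pi)=F_{p^\pi}(X)<F_p(S)+\theta(t-|S|)\le L_\theta(t).\qquad\square$$

## C Proof of Theorem 1

Put $\omega=\ln(1/\delta)$ and $N=(1/K+3\delta/\omega)^{-1}$. By (8) and Lemma 3, it suffices to show $Z\ge(1-o(1))N$. Suppose instead that $Z\le(1-2\varepsilon)N$ along a sequence with $\delta\to0$ and $K\to\infty$, for some fixed $\varepsilon\in(0,1/4)$.

**Parameters.** Set
$$T=\lfloor(1-\varepsilon)N\rfloor,\qquad \Lambda=3(1+\varepsilon),\qquad \kappa=\Lambda\bar\delta,\qquad A=\omega^2.$$
Then $Z/T\le1-\varepsilon+o(1)$ and $\bar\delta\le2\delta/\varepsilon$, so Lemma 4 eventually applies. Since $1/T-1/K\ge3\delta/((1-\varepsilon)\omega)+\varepsilon/K$, we have
$$\bar\delta T=\frac{\delta+1/K}{1/T-1/K}\le\frac{(1-\varepsilon)\omega}{3}+\frac1\varepsilon.$$
It follows that
$$A\kappa e^{\kappa(T+2)}=O(\omega^2\delta^{\varepsilon^2})\to0.\tag{12}$$

Define $h(t)=A+t-g(t)$ at the vertices $t\le T$. For integers $2\le t\le T+2$, define $H_t(\pi)=A+t-\Phi_t(\pi)$. By (9) and $\delta T\le\omega$,
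$$h(t),\ H_t(\pi)\ge A-O(\omega)=(1-o(1))A.\tag{13}$$
Let
$$C=\min_{\text{vertices }t\le T}h(t)e^{-\kappa t}\in(0,A],\qquad
\varphi(\pi)=\frac1C\min_{2\le t\le T+2}H_t(\pi)e^{-\kappa t}.$$
The function $\varphi$ is positive and concave on $[0,1]$. We will show that it decreases too quickly for this to hold.

**Comparison lines.** Let $\psi(x)=(1+x)e^{-x}$. This function is at most $1$ on $\mathbb R$, and it decreases from $1$ to $0$ on $[0,\infty)$. For $0\le t_0\le T+2$ and $x\ge0$, put
$$\tau(t)=Ce^{\kappa t}\psi(x+\kappa(t-t_0)),\qquad L(t)=A+t-\tau(t).$$
Both functions are affine, and $\tau$ is increasing. By (12), the slope $\theta$ of $L$ lies in $(Z/T,1)$. Since $t_\theta\le T$, we have $\tau(t_\theta)\le Ce^{\kappa t_\theta}\le h(t_\theta)$. Thus
$$L\ge L_\theta.\tag{14}$$

Fix $s\in(0,1/4)$, and put $\pi_1=(1+s)/\Lambda$ and $\pi_2=(1+2s)/\Lambda$. Both are below $1/2$.

**The value at $\pi_1$.** Take $x=0$, and let $t_0$ attain $C$. Then $L(t_0)=g(t_0)$. By (14), $L=L_\theta$ and $t_\theta\ge t_0$.

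Apply Lemma 4 and let $t=J(\pi_1)$. By (a), $\kappa(t-t_0)\ge1+s-\kappa$. By (b), (13), and $\tau(t)\ge\tau(t_0)=h(t_0)$,
$$H_{t+2}(\pi_1)\le\tau(t)+3\le(1+o(1))\tau(t).$$
Hence $\varphi(\pi_1)\le\psi(1+s)+o(1)$, which is eventually below $\psi(1)$. We can therefore write $\varphi(\pi_1)=\psi(x)$ with $x>1$.

**The decrease from $\pi_1$ to $\pi_2$.** Form new comparison lines using this $x$ and an index $t_0$ attaining $\varphi(\pi_1)$. Then $\tau(t_0)=H_{t_0}(\pi_1)$ and $L(t_0)=\Phi_{t_0}(\pi_1)$.

By (14) and continuity, there is a largest $\theta'\in[\theta,1]$ with $L_{\theta'}(t_0)\le L(t_0)$. Either equality holds here or $\theta'=1$. In both cases,
$$L_{\theta'}(t)\ge\min\{L(t),t\}\qquad(t\ge t_0).$$

Apply Lemma 4 with slope $\theta'$. By (c), $J(\pi_1)\ge t_0-1$. For $t=J(\pi_2)$, property (a) gives $\kappa(t-t_0)\ge s-2\kappa>0$. By (b) and (13),
$$H_{t+2}(\pi_2)\le\max\{\tau(t),A\}+3\le(1+o(1))\tau(t).$$
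For $v\ge0$, we have $\psi(x+v)/\psi(x)=(1+v/(1+x))e^{-v}\le(1+v/2)e^{-v}$. Therefore
$$\varphi(\pi_2)\le(1+o(1))(1+s/2)e^{-s}\varphi(\pi_1).$$

On the other hand, concavity and $\varphi(1)>0$ give $\varphi(\pi_2)\ge\frac{1-\pi_2}{1-\pi_1}\varphi(\pi_1)$. Passing to the limit along the sequence yields
$$1-\frac{s}{\Lambda-1-s}\le(1+s/2)e^{-s}=1-\frac s2+O(s^2).$$
Letting $s\downarrow0$ gives $\Lambda\le3$, a contradiction. □

## D Proof of Theorem 2

### D.1 Properties of Every Graded Smoothing Loss

Let $u$ correspond to a local minimizer. By (4), adding $\perp$ to a set increases $F_P$ by $a$. Apply Lemma 1 to $\{i:u_i>u_\perp\}$ and to its union with $\{\perp\}$. This gives $a\le u_\perp$. Applying it to $\{i:u_i\ge u_\perp\}$, with and without $\perp$, gives the reverse inequality. Thus $u_\perp=a$, and the conditions of Lemma 1 also hold on the classes alone.

Number the classes by decreasing $u$, breaking ties by decreasing $p$. Put $Q(j)=\sum_{i>j}p_i$. Then
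$$U(j):=\sum_{i\le j}u_i\ \ge\ G(j):=1+\sum_{i\le j}b_i-E(j)Q(j),\tag{15}$$
with equality if $j\in\{0,K\}$ or $u_j>u_{j+1}$. Also
$$G(1)=c+p_1,\qquad G(j)\le cj+\sum_{i\le j}p_i.\tag{16}$$

Suppose exactly $k$ classes tie at the top. Then
$$c+p_1\le u_1=G(k)/k\le c+\frac1k\sum_{i\le k}p_i\le c+p_1.$$
So all of them have probability $p_1$, and $u_1=c+p_1$. As $u_\perp=a$, the model compares these classes correctly with deferral. Its regret is therefore at most $p^*-p_1$, where $p^*=\max_jp_j$.

If some $p_j>p_1$, then $u_j<u_1$. By (4) and (6), exchanging $q_1$ and $q_j$ strictly lowers the risk. Global minimizers consequently have $p_1=p^*$, which proves consistency. The confidence is $(1+c)/(1+\sum_jb_j)$.

For the margin claim, take a global minimizer, and suppose the second-largest class probability is $p'<p^*$. Then class $1$ is alone on top. If classes $2,\dots,k$ form the next block of ties, (16) gives $u_2=(G(k)-G(1))/(k-1)\le c+p'$. Thus $u_1-u_2\ge p^*-p'$. Divide by $F_P(V)\le2+\sum_jb_j$.

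### D.2 Trap Depth of the Exponential Loss

For $t>1$, define
$$t^-=t-\frac{\bar E(t)}{\bar E'(t)},\qquad \chi(t)=\frac{\bar E'(t)\bar E(t^-)}{\bar E(t)^2}.$$
We first show that
$$\chi(t)\le\lambda/e.\tag{17}$$

Until its slope reaches $c$, we have $\bar E(t)=\frac34+\frac14e^{\lambda(t-1)}$. Put $v=1-3/(4\bar E(t))\in(0,1)$, so that $\bar E'(t)/\bar E(t)=\lambda v$.

If $t^-\le1$, then $\chi(t)=\frac43\lambda v(1-v)\le\lambda/3$. Otherwise,
$$\chi(t)=\lambda\big(v(1-v)+v^2e^{-1/v}\big)\le\lambda\big(v(1-v)+v^3/e\big)\le\lambda/e.$$
Here we used $e^{-1/v}\le v/e$ and $1-v^3\ge3v(1-v)$. Once the slope equals $c$, the point $t^-$ is constant and $\chi$ decreases. This proves (17).

Now take a local minimizer with $p_1<p^*$. Let $j+1$ be the first rank with probability $p^*$. Our ordering ensures $u_j>u_{j+1}$, so $U(j)=G(j)$.

If $j\ge n$, then
$$c+p_1\ge u_{j+1}\ge G(j+1)-G(j)=\bar E(n)p^*.$$
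Since $\bar E(n)\ge c/\delta>1$, this gives $p^*\le\delta+p_1$.

Suppose $j<n$. The sequence $H(i)=1+ci-U(i)$ is convex. By (15), $H(i)\le\bar E(i)Q(i)$ for $i\le j+1$, with equality at $i=j$.

Let $\tau$ be the line agreeing with $H$ at $j$ and $j+1$. Its slope is $s=c-u_{j+1}\ge-p_1$. Convexity gives $\tau(i)\le\bar E(i)$ for $i=0,\dots,j+1$. By the mean value theorem, some $t\in(j,j+1)$ satisfies
$$p^*=Q(j)-Q(j+1)\le\frac{\tau(j)}{\bar E(j)}-\frac{\tau(j+1)}{\bar E(j+1)}
=\frac{\bar E'(t)\tau(t)-s\bar E(t)}{\bar E(t)^2}.$$

- If $s<0$, then $\tau(t)\le\tau(0)\le1\le\bar E(t^-)$. Hence $p^*\le\chi(t)+p_1$.
- If $s\ge0$, the right-hand side equals $\bar E'(t)\tau(t^-)/\bar E(t)^2$. Put $i=\max\{0,\lceil t^-\rceil\}\le j+1$. Since $\bar E'\le\lambda\bar E$, we have $\tau(t^-)\le\tau(i)\le\bar E(i)\le e^\lambda\bar E(t^-)$. Hence $p^*\le e^\lambda\chi(t)$.

In both cases, (17) gives $p^*-p_1\le\lambda e^\lambda/e=\delta$. Together with Section D.1 and (5), this proves Theorem 2. □

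## E Proof of Theorem 3

### E.1 The Ramp Loss

Section D.1 gives consistency. Since $\sum_jb_j\le c\min\{K,n\}$, the confidence is $\Omega(1/K+\delta^2)$.

Consider a local minimizer, with classes ordered as in Section D.1. The increments of $G$ are $p_j+b_j$, which are nonincreasing within each block of ties. By (15), the first increment in a block is at most the block's common value of $u$, and the average increment equals that value. Hence $u_j=p_j+b_j$ for every $j$. In particular, $p_j\ge p_{j+1}-c/n$.

Suppose $p_\rho-p_1=\Delta>0$. Then $\rho-1\ge\Delta n/c$, and
$$1\ge\sum_{k=0}^{\lfloor\Delta n/c\rfloor}p_{\rho-k}\ge\sum_{k=0}^{\lfloor\Delta n/c\rfloor}\Big(\Delta-\frac{kc}{n}\Big)\ge\frac{\Delta^2n}{2c}.$$
Thus $\Delta\le\delta$, so the trap depth is at most $\delta$.

### E.2 The Limit for Min-Type Losses

Since $\gamma\le1$, we may assume that $\delta$ is small and $K$ is large. Use the setting of Appendix B. If $Z\ge K/5$, then (8) proves the claim. Otherwise take $T=\lceil2Z\rceil+1\le K/2$. Then $\bar\delta\le4\delta$, and Lemma 4 applies to every $\theta\in[1/2,1]$.

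Let $S=[t-1]\cup\{\perp\}$ with $t\le K$. Submodularity and monotonicity give
$$F^{\rm in}(S)\le F^{\rm out}(S\setminus\{1\})+F^{\rm in}(\{1\})\le F^{\rm out}(S)+1+\alpha.$$
Consequently, $\Phi_t(1/2)\le\Phi_t(0)+1+\alpha$.

We also have $\Phi_t(0)\le g(t)$. Indeed, take the last $B_k$ with $|B_k|<t$, and extend $B_k\cup\{\perp\}$ to a set of size $t$. Its density over $B_k$ is at most the next slope of $g$.

Put $s=\lfloor1/(2\bar\delta)\rfloor$ and $b=4+\alpha$. For $\theta\in[1/2,1]$, Lemma 4 and the last two inequalities show that $t=J(1/2)+2$ satisfies
$$t\ge t_\theta+s,\qquad g(t)\ge L_\theta(t)-b.$$
For $\theta'=\theta-2b/s$, it follows that
$$L_\theta(0)+\frac{2b}{s}t_{\theta'}\ \ge\ g(t_{\theta'})-\theta't_{\theta'}\ \ge\ g(t)-\theta't\ \ge\ L_\theta(0)-b+\frac{2b}{s}t.$$
Thus $t_{\theta'}\ge t-s/2\ge t_\theta+s/2$.

Starting from $\theta=1$, we can repeat this $\lfloor s/(4b)\rfloor$ times while keeping the slope at least $1/2$. Therefore
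$$T\ge\frac s2\left\lfloor\frac{s}{4b}\right\rfloor=\Omega(\delta^{-2}).$$
Hence $Z=\Omega(\delta^{-2})$, and (8) gives $\gamma(\ell)=O(\delta^2)$. □
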